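\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\thetahat}{\hat\theta_{\mathrm{PO}}}
\newcommand{\misspecerr}{\textup{\texttt{MisspecErr}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Excess-Risk Bound for\\
Plug-in Performative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
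\maketitle

\begin{abstract}
A learner whose predictions change the data can fit a parametric model of this
feedback and then optimize against the fitted model. Lin and Zrnic bounded the
excess risk of this procedure by a misspecification term plus a statistical term
of order $\sqrt{d\log(n)/n}$, for $d$ model parameters and $n$ observations.
Their proof goes through uniform convergence of gradients, using covering
arguments and concentration of Hessians. We give a short, self-contained proof
that averages along line segments and applies Markov's inequality once. It uses
no nets, union bounds, or results from empirical process theory. The same proof
dispenses with the assumption on the sample Hessians, removes the factor
$\log n$, and gives explicit constants.
\end{abstract}

\section{Introduction}

A deployed predictor often changes the population on which it is evaluated: loan
applicants, for instance, adapt to the rule that scores them. In
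\emph{performative prediction}~\cite{perdomo}, deploying a parameter
$\theta\in\Theta$ produces data from a distribution $\D(\theta)$, and the learner
seeks a minimizer $\thetaPO$ of the \emph{performative risk}
\[
\PR(\theta)=\E_{z\sim\D(\theta)}[\ell(z;\theta)].
\]
Since the map $\D(\cdot)$ is unknown, Lin and Zrnic~\cite{lin} fit a model
$\D_{\hat\beta}$ to it and return the optimum $\thetahat$ under that model. Their
main theorem \cite[Theorem~3]{lin} says that, apart from the cost of
misspecification, the excess risk of $\thetahat$ decays at a parametric rate.

Nearly all the work lies in showing that the fitted parameter $\hat\beta$ is close
to its population counterpart $\beta^*$. The obstacle is that only the
\emph{population} fitting objective is assumed convex. The empirical objective can
have many local minima, so an expansion around $\beta^*$ does not suffice. The
proof in~\cite{lin} therefore controls the empirical gradient at every parameter.
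It takes a union bound over a net of directions and a net of parameters, and
passes between net points using a Hessian bound, which needs a further covering
and concentration argument. We show that all of these steps can be avoided.

\subsection{Our contribution}

We prove the theorem of Lin and Zrnic in a slightly stronger form. Below, $d$ is
the dimension of $\beta$, and $\misspecerr$ is the largest gap between the true
performative risk and the risk under $\D_{\beta^*}$.

\begin{theorem}[Informal]\label{thm:informal}
With probability at least $1-\delta$,
\[
\PR(\thetahat)-\PR(\thetaPO)\le 2\cdot\misspecerr
+O\left(\sqrt{\frac{d+\log(1/\delta)}{n}}\right).
\]
\end{theorem}

The idea is that the gradient needs to be accurate only \emph{on average}. Let $F$
be the difference between the empirical and population fitting objectives. To
bound $F(\beta^*)-F(\hat\beta)$, join both $\beta^*$ and $\hat\beta$ to a
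uniformly random point near $\beta^*$. A fraction $t$ of the way along either
segment, the moving point is uniform on a set of volume proportional to $t^d$.
Jensen's inequality then bounds the average of $\|\nabla F\|$ over this set in
terms of one fixed integral
\[
Z=\int e^{\lambda\|\nabla F\|}\,\mathrm d\nu,
\]
at a cost of $d\log(1/t)$, and this cost integrates to $d$. The measure $\nu$ does
not depend on the data, so $\E Z$ involves only one parameter at a time. Markov's
inequality for $Z$ supplies the only high-probability event in the proof.

The precise statement is Theorem~\ref{thm:main}. Appendix~\ref{app:proofs}
contains the whole proof and invokes no result from the works cited below.

\subsection{Related work}

\paragraph{Performative prediction.}
The framework is due to Perdomo et al.~\cite{perdomo}; see~\cite{survey} for a
survey. The protocol, the definitions, and the reduction from excess risk to
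parameter error all come from~\cite{lin}. Our growth bound~\eqref{eq:lower} is a
version of their Lemma~2 for function values. Zhang et al.~\cite{zhang} quote the
finite-sample bound and develop asymptotic inference for plug-in estimators.

\paragraph{Finite-sample M-estimation.}
Covering arguments for gradients of nonconvex losses are developed by Mei et
al.~\cite{mei}. The usual route to rates without a logarithm is chaining combined
with peeling \cite[Chapter~3.2]{vdvw}; see~\cite{nonconvex} for a recent use of
chaining for nonconvex empirical risks. Closest to our estimation lemma are the
results of Golubev and Spokoiny~\cite{golubev} and Spokoiny~\cite{spokoiny}, who
obtain root-$n$ concentration under misspecification from exponential moments of
increments or gradients. They control local suprema by chaining,
and~\cite{golubev} combines the local bounds through a weighted integral, as we
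also do in effect. Thus a logarithm-free rate is not a new phenomenon, and our
contribution is the elementary route to it. Van de Geer~\cite{vdg} avoids chaining
and peeling for convex sample losses, a property that is not available here.

\paragraph{Sobolev inequalities and PAC-Bayesian bounds.}
Averaging over segments in a convex set is the classical proof of Morrey's
inequality \cite[Chapter~7]{gt}. Sobolev embeddings and the related
Garsia--Rodemich--Rumsey inequality~\cite{grr} are established tools for bounding
statistical random fields; see Yoshida \cite[Remark~2.2]{yoshida}. Applying
Markov's inequality to an integrated exponential moment and then changing measure
is the PAC-Bayesian method~\cite{catoni}. In particular, Lemma~\ref{lem:moment} is
standard, and its proof follows Zhivotovskiy
\cite[Lemma~2 and Proposition~2]{zhivotovskiy}. What we add is
Lemma~\ref{lem:segments}, a weighted exponential form of Morrey's argument that
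treats all distances from $\beta^*$ at once and whose constants do not depend on
the shape of the parameter set.

\section{The plug-in protocol}

We recall the setting of~\cite{lin}. The learner chooses a \emph{distribution
atlas} $\{\D_\beta\}_{\beta\in\B}$, that is, a family of candidate distribution
maps, which may or may not contain $\D$. The set $\B\subset\R^d$ is convex and has
finite diameter $D$. Write
$\PR^\beta(\theta)=\E_{z\sim\D_\beta(\theta)}[\ell(z;\theta)]$.

The data $(\theta_i,z_i)_{i=1}^n$ are i.i.d.\ copies of
$(\tilde\theta,\tilde z)$, where $\tilde\theta$ follows an exploration
distribution and $\tilde z\sim\D(\tilde\theta)$. For a fitting loss
$r(\theta,z;\beta)$, put
\[
r_n(\beta)=\frac1n\sum_{i=1}^n r(\theta_i,z_i;\beta),\qquad
r(\beta)=\E[r(\tilde\theta,\tilde z;\beta)],\qquad
\beta^*=\argmin_{\beta\in\B}r(\beta).
\]
The learner computes
\[
\hat\beta\in\argmin_{\beta\in\B}r_n(\beta),\qquad
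\thetahat\in\argmin_{\theta\in\Theta}\PR^{\hat\beta}(\theta).
\]
As in~\cite{lin}, the risks are taken to be finite and the minima to be attained.
Ties may be broken arbitrarily.

\section{Excess risk}

Define $\misspecerr=\sup_{\theta\in\Theta}|\PR^{\beta^*}(\theta)-\PR(\theta)|$.
Throughout, $\|\cdot\|$ is the Euclidean norm, and $\dist$ is either the
total-variation distance or the Wasserstein-1 distance.

\begin{definition}[Misspecification and smoothness \cite{lin}]\label{def:atlas}
The atlas is $\eta$-misspecified and $\epsilon$-smooth in $\dist$ if
\[
\dist(\D_{\beta^*}(\theta),\D(\theta))\le\eta
\quad\text{and}\quad
\dist(\D_\beta(\theta),\D_{\beta'}(\theta))\le\epsilon\|\beta-\beta'\|
\]
for every $\theta\in\Theta$ and $\beta,\beta'\in\B$.
\end{definition}

Section~\ref{sec:averaging} states our two tools, and
Section~\ref{sec:estimation} states the resulting bounds on the estimation error
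and the excess risk.

\subsection{Two averaging inequalities}\label{sec:averaging}

The first inequality is deterministic. It controls the increments of a function
by a single integral of its gradient.

\begin{lemma}\label{lem:segments}
Let $\B\subset\R^d$ be a bounded convex set with nonempty interior, let $0\in\B$,
and let $s>0$. There is a measure $\nu$ on $\B$ of total mass at most $2$ such
that, for every continuously differentiable $f:\B\to\R$ and every $x\in\B$ with
$\rho=\|x\|\ge s$,
\[
|f(x)-f(0)|\le 3\rho\left(d+2d\log\frac{\rho}{s}
+\log\int_\B e^{\|\nabla f\|}\,\mathrm d\nu\right).
\]
\end{lemma}

The second inequality bounds the expectation of the integrand at one point.
Following~\cite{lin}, call a random vector $X$ \emph{subexponential with parameter
$B$} if $\mathbb P\{|\langle u,X\rangle|\ge t\}\le 2e^{-t/B}$ for all unit vectors
$u$ and all $t\ge0$.

\begin{lemma}\label{lem:moment}
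Let $X_1,\dots,X_n\in\R^d$ be i.i.d.\ and subexponential with parameter $B$, and
let $G=\frac1n\sum_{i=1}^n(X_i-\E X_i)$. For $0<\lambda\le n/(4B)$,
\[
\E\, e^{\lambda\|G\|}\le 2^d\exp(16B^2\lambda^2/n).
\]
\end{lemma}

\subsection{Bounding the estimation error}\label{sec:estimation}

We need the following conditions on the fitting loss.

\begin{assumption}\label{ass:regular}
The loss $r(\theta,z;\beta)$ is continuously differentiable in $\beta$, and:
\begin{enumerate}[label=(\alph*)]
\item the population objective $r(\beta)$ is convex,
$\nabla^2r(\beta^*)\succeq\mu I$ for some $\mu>0$, and $\nabla^2r(\beta)$ is
$\sigma_r$-Lipschitz;
\item for each fixed $\beta\in\B$, the vector
$\nabla r(\tilde\theta,\tilde z;\beta)$ is subexponential with parameter $B_r>0$.
\end{enumerate}
\end{assumption}

These are conditions (a) and (b) of \cite[Assumption~1]{lin}. Their condition (c)
further requires the sample loss to have a Hessian, with
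$\sup_{\beta\in\B}u^\top\nabla^2r(\tilde\theta,\tilde z;\beta)u'$ subexponential
for all unit vectors $u,u'$. We do not use it.

\begin{example}[Oscillating loss]
Let $\B=[-2,2]$ and $z=(\xi,\omega)$, where $\xi$ is a uniform random sign
independent of $\omega\ge1$. Take
$r(\theta,z;\beta)=\beta^2/2+\xi\sin(\omega\beta)/\omega$. Then
$r(\beta)=\beta^2/2$ and the sample derivative is bounded by $3$, so
Assumption~\ref{ass:regular} holds. The sample loss is nonconvex when $\omega>1$.
Its second derivative has supremum $1+\omega$, so condition (c) fails when $\omega$
is heavy-tailed.
\end{example}

The required sample size is expressed through the constant
\begin{equation}\label{eq:C}
C_0=\max\left\{1,\ \left[\frac{288B_r\sigma_r}{\mu^2}
\log\left(1+\frac{2\sigma_rD}{\mu}\right)\right]^2\right\}.
\end{equation}

\begin{lemma}\label{lem:estimation}
Suppose that Assumption~\ref{ass:regular} holds, $\delta\in(0,1)$, and
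$n\ge C_0(d+\log(1/\delta))$. With probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|\le\frac{144B_r}{\mu}\sqrt{\frac{d+\log(1/\delta)}{n}}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:regular} holds, $\delta\in(0,1)$, and
$n\ge C_0(d+\log(1/\delta))$. With probability at least $1-\delta$, both of the
following statements hold.
\begin{itemize}
\item For a loss with $|\ell(z;\theta)|\le B_\ell$ and an atlas that is
$\eta_{\TV}$-misspecified and $\epsilon_{\TV}$-smooth in total variation,
\[
\PR(\thetahat)-\PR(\thetaPO)\le 4B_\ell\eta_{\TV}
+\frac{576B_r}{\mu}B_\ell\,\epsilon_{\TV}\sqrt{\frac{d+\log(1/\delta)}{n}}.
\]
\item For a loss that is $L_z$-Lipschitz in $z$ and an atlas that is
$\eta_W$-misspecified and $\epsilon_W$-smooth in Wasserstein distance,
\[
\PR(\thetahat)-\PR(\thetaPO)\le 2L_z\eta_W
+\frac{288B_r}{\mu}L_z\,\epsilon_W\sqrt{\frac{d+\log(1/\delta)}{n}}.
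\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~3 of~\cite{lin} has the same misspecification terms. It assumes condition
(c) and $n/\log n\ge C(d+\log(1/\delta))$, and its statistical terms carry an
unspecified constant and an extra factor $\sqrt{\log n}$. Since $\log n>1/2$ for
$n\ge2$, it follows from Theorem~\ref{thm:main} with $C=2C_0$. The constants
in~\cite{lin} are polynomial in the regularity parameters and in the logarithm of
the size of $\B$. Ours obey such a bound too, because
$\log(1+2\sigma_rD/\mu)\le\log(1+D)+2\sigma_r/\mu$.
\end{remark}

\section{Discussion}

The proof uses only one property of the estimator, namely
$r_n(\hat\beta)\le r_n(\beta^*)$. It does not use the equation
$\nabla r_n(\hat\beta)=0$ on which the argument in~\cite{lin} relies, so both
$\hat\beta$ and $\beta^*$ may lie on the boundary of $\B$. This matters for
atlases such as mixtures, where $\B$ is a simplex and some weights can vanish.

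The argument is short because it proves no more about the gradient than the
theorem requires. Uniform convergence of gradients, the intermediate step
in~\cite{lin}, also locates the other stationary points of $r_n$. We make no claim
about stationary points whose value exceeds $r_n(\beta^*)$. We have also not tried
to optimize the numerical constants.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:segments}}

Let $A=\{\beta\in\B:\|\beta\|\le s\}$. Since $\B$ is convex and contains $0$, we
have $\{\beta\in\B:\|\beta\|\le as\}\subseteq aA$ for every $a\ge1$. In
particular, $\vol(A)>0$. On $\B$, define
\[
w(\beta)=\max\{1,\|\beta\|/s\}^{-2d},\qquad
\mathrm d\nu=\frac{w(\beta)\,\mathrm d\beta}{\vol(A)}.
\]
For $0<u<1$, the set $\{w>u\}$ lies in $u^{-1/(2d)}A$. Hence
$\nu(\B)\le\int_0^1u^{-1/2}\,\mathrm du=2$.

Put $Z=\int e^{\|\nabla f\|}\,\mathrm d\nu$, and let $Y$ be uniform on $A$. Fix
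$y\in\{0,x\}$ and $t\in(0,1]$. The point $Y_t=(1-t)y+tY$ is uniform on a subset of
$\B$ of volume $t^d\vol(A)$. All points of this subset have norm at most $\rho$,
so $w\ge(s/\rho)^{2d}$ there. The law of $Y_t$ therefore has density at most
$t^{-d}(\rho/s)^{2d}$ with respect to $\nu$. By Jensen's inequality,
\[
\E\|\nabla f(Y_t)\|\le\log\E\,e^{\|\nabla f(Y_t)\|}
\le d\log\frac1t+2d\log\frac\rho s+\log Z.
\]
Integrating along the segment from $y$ to $Y$, and using
$\int_0^1\log(1/t)\,\mathrm dt=1$, we get
\begin{align*}
\E|f(Y)-f(y)|&\le(\|y\|+s)\int_0^1\E\|\nabla f(Y_t)\|\,\mathrm dt\\
&\le(\|y\|+s)\left(d+2d\log\frac\rho s+\log Z\right).
\end{align*}
Adding the bounds for $y=0$ and $y=x$ proves the lemma, since
$\rho+2s\le3\rho$.\qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Fix $v$ with $\|v\|\le2\lambda$. Set $\xi=\langle v,X_1\rangle/n$ and
$b=2B\lambda/n\le1/2$. Integrating the tail bound gives $\E|\xi|^k\le2\,k!\,b^k$,
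so
\[
\E\,e^{\xi}\le1+\E\xi+2\sum_{k\ge2}b^k\le\exp(\E\xi+4b^2).
\]
By independence, $\E\,e^{\langle v,G\rangle}\le e^{4nb^2}=\exp(16B^2\lambda^2/n)$.

Now let $V$ be uniform on the ball of radius $2\lambda$ about the origin,
independently of $G$. For $g\ne0$, the point $V$ falls in the ball of radius
$\lambda$ about $\lambda g/\|g\|$ with probability $2^{-d}$. Jensen's inequality on
this smaller ball gives
\[
\E_V\,e^{\langle V,g\rangle}\ge2^{-d}e^{\lambda\|g\|},
\]
which also holds for $g=0$. Set $g=G$, take expectations, and exchange their
order.\qed

\subsection{Proof of Lemma~\ref{lem:estimation}}

Translate so that $\beta^*=0$. The case $\B=\{0\}$ is trivial. Otherwise we may
assume that $\B$ has nonempty interior: passing to its linear span preserves
Assumption~\ref{ass:regular}, and lowering $d$ only strengthens the lemma. We also
have $\nabla r(\beta)=\E\nabla r(\tilde\theta,\tilde z;\beta)$. Indeed, condition
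(b) makes the sample gradients uniformly integrable, so their mean is continuous
in $\beta$, and Fubini's theorem along segments identifies it with $\nabla r$. Set
\[
F=r_n-r,\qquad m=d+\log\frac1\delta,\qquad
\lambda=\frac{\sqrt{nm}}{4B_r},\qquad s=\frac{144B_r}{\mu}\sqrt{\frac mn}.
\]

\paragraph{The high-probability event.}
Take $\nu$ from Lemma~\ref{lem:segments} and let
$Z=\int e^{\lambda\|\nabla F\|}\,\mathrm d\nu$. Since $m\le n$,
Lemma~\ref{lem:moment} applies to $\nabla F(\beta)$ for each fixed $\beta$, and so
$\E Z\le2^{d+1}e^m\le e^{2d+m}$. By Markov's inequality, with probability at least
$1-\delta$,
\[
d+\log Z\le3d+m+\log(1/\delta)\le4m.
\]
Work on this event, and suppose for contradiction that $\rho=\|\hat\beta\|>s$.

\paragraph{Upper bound.}
Using $r_n(\hat\beta)\le r_n(0)$ and then Lemma~\ref{lem:segments} with
$f=\lambda F$,
\begin{equation}\label{eq:upper}
r(\hat\beta)-r(0)\le F(0)-F(\hat\beta)
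\le\frac{12m\rho}{\lambda}\log\frac{e\rho}{s}
=\frac{\mu\rho}{3}\,s\log\frac{e\rho}{s}.
\end{equation}

\paragraph{Lower bound.}
Let $R=\mu/\sigma_r\in(0,\infty]$ and $q=\min\{\rho,R\}$. Since $0$ minimizes $r$
over $\B$, we have $\langle\nabla r(0),\hat\beta\rangle\ge0$. Convexity and
Taylor's theorem give
\begin{equation}\label{eq:lower}
r(\hat\beta)-r(0)\ge\frac\rho q\left(r\Big(\frac q\rho\hat\beta\Big)-r(0)\right)
\ge\frac\rho q\left(\frac{\mu q^2}{2}-\frac{\sigma_rq^3}{6}\right)
\ge\frac{\mu\rho}{3}\,q.
\end{equation}

\paragraph{Conclusion.}
Together, \eqref{eq:upper} and \eqref{eq:lower} say that
$\min\{\rho,R\}\le s\log(e\rho/s)$. But $\log(ex)\le x$ for $x>0$, with equality
only at $x=1$, so $s\log(e\rho/s)<\rho$. If $R$ is finite, the same inequality
also gives
\[
s\log\frac{e\rho}{s}=s\log\frac{eR}{2s}+s\log\frac{2\rho}{R}
<\frac R2+s\log\left(1+\frac{2D}{R}\right)\le R,
\]
where the last step follows from $n\ge C_0m$ and~\eqref{eq:C}. This is a
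contradiction, so $\|\hat\beta\|\le s$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

For distributions $P$ and $Q$,
\[
|\E_P\ell(z;\theta)-\E_Q\ell(z;\theta)|\le\Lambda\dist(P,Q).
\]
Here $\Lambda=2B_\ell$ in the total-variation case, because $|P-Q|$ has mass
$2\,\TV(P,Q)$. In the Wasserstein case $\Lambda=L_z$, by applying the Lipschitz
bound under any coupling. Since
$\PR^{\hat\beta}(\thetahat)\le\PR^{\hat\beta}(\thetaPO)$,
Definition~\ref{def:atlas} gives
\begin{align*}
\PR(\thetahat)-\PR(\thetaPO)
&\le2\sup_{\theta\in\Theta}|\PR(\theta)-\PR^{\hat\beta}(\theta)|\\
&\le2\cdot\misspecerr+2\Lambda\epsilon\|\hat\beta-\beta^*\|\\
&\le2\Lambda\eta+2\Lambda\epsilon\|\hat\beta-\beta^*\|.
\end{align*}
Inserting Lemma~\ref{lem:estimation} into the last line proves
Theorem~\ref{thm:main}. Inserting it into the middle line gives the form stated in
Theorem~\ref{thm:informal}.\qed

\end{document}
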